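# The Price of Equal Deadlines in Group-Fair Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the continuous-time allocation model of Cayci, Gupta and Eryilmaz, the optimal fair policy gives each group its own deadline. We ask what is lost if all $K$ groups must face the same distribution of deadlines. When the expected reward does not increase with the completion time, we find the exact worst-case factor $C_K$ for every $K$: $C_2\approx2.537$, $C_3\approx3.667$, and $C_K=2K/(1+\ln 2)+O(1)$. When rewards grow like the $\beta$-th power of the completion time, we find the sharp leading constant for every $\beta\in[0,1)$, and show that the loss is unbounded from $\beta=1$ on. The constraint also makes learning harder. Even with full-information feedback, the minimax sum of regret and deadline disparity for a time budget $B$ is $\Theta(B^{-1/3})$.

## 1 Introduction

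Cayci, Gupta and Eryilmaz [1] study a controller who assigns tasks, one at a time, to workers from $K$ groups. Each task carries a deadline, and a task that misses it yields nothing. Their optimal policy divides the time budget according to a fairness criterion and gives each group the deadline that suits it best. In their main application, contractual hiring, the terms of a contract therefore depend on the worker's demographic group. The authors list deadlines among their ethical concerns, but their objective involves only reward rates.

We consider a controller who may divide the tasks freely, but must give every group the same distribution of deadlines. A single common deadline can be arbitrarily inefficient. The natural remedy is to mix $K$ deadlines, one per group, which suggests a loss of a factor $K$. The true factor is larger, and it can be infinite. The reason is that each group wastes time both on the longer deadlines and on the shorter deadlines meant for other groups.

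Our contributions are the following:

1. **Exact price of equal deadlines:** For rewards that do not increase with the completion time, we construct a distribution on at most $K$ deadlines under which every group keeps a fraction $1/C_K$ of its optimal reward rate. The constant is explicit, and optimal for every $K$ (Theorem 1).

2. **A phase transition at linear rewards:** For rewards with growth exponent $\beta<1$, the price is $cK/(1+\ln c)+O_\beta(1)$, where $c=(2-\beta)/(1-\beta)$. This is also the worst-case loss in $\alpha$-fair welfare for every $\alpha\ge1$. For $\beta\ge1$, both are infinite already with two groups (Theorem 2).

3. **Online learning with equal deadlines:** We determine the minimax rate $\Theta(B^{-1/3})$ for realized allocations. For expected allocations, which are the criterion in [1], we show that no uniformly vanishing bound is possible (Theorem 3).

**Related Work:** With unit rewards, a deadline is a restart time. Luby, Sinclair and Zuckerman [2] showed that a fixed cutoff is optimal for a known distribution, and that an unknown distribution costs a logarithmic factor; see also [3]. Streeter, Golovin and Smith [4] compute and learn near-optimal shared restart schedules for a set of instances. Evans and Ray [5] show that random resetting can beat fixed cutoffs when the target is random. Our benchmark is each group's own optimum.

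The closest tools are due to Scaman [6, Lemmas 1 and 2]. He compares the optimal restart cost with a quantile ratio to within a factor 2, and interleaves strategies by sampling cutoffs inversely to their length. Combining these ideas gives the bound $2K$ for unit rewards, the best we know from earlier work. We borrow inverse-length sampling from [6], and rarely successful tasks at separated time scales from the lower bound in [2]. Cayci, Eryilmaz and Srikant [7] noticed a different threshold at linear rewards, where restarting Pareto tasks stops being useful.

Our welfare ratio is a price of fairness in the spirit of [8]. Blum et al. [9] showed, for adversarial prediction, that combining non-discriminatory rules can be discriminatory. A related effect drives Theorem 3.

## 2 Framework for Equal Deadlines

We use the model of [1] with $K\ge2$. If task $n$ goes to group $k$ with deadline $t$, it consumes time $\min\{X_{k,n},t\}$ and yields reward $\overline R_{k,n}\mathbb I\{X_{k,n}\le t\}$. The pairs $(X_{k,n},\overline R_{k,n})$ are positive, i.i.d. over $n$, and independent across groups. As in [2], we allow $X_{k,n}=\infty$. Tasks are started until the total time exceeds $B$. The reward rate $\overline r_k^\pi(B)$ is the expected reward of group $k$ under policy $\pi$, divided by $B$. Let
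$$\theta_k(t)=\mathbb E[\overline R_{k,1}\mathbb I\{X_{k,1}\le t\}],\qquad \mu_k(t)=\mathbb E[\min\{X_{k,1},t\}].$$
We assume that $r_k^*=\max_{t>0}\theta_k(t)/\mu_k(t)$ is positive, finite, and attained at some $t_k^*$.

Until Section 4, a policy may use any finite set of deadlines. If completion times lie on a grid, such as whole days, deadlines can be rounded down to that grid without loss. For a finitely supported distribution $\nu$, let $\theta_k(\nu)$ and $\mu_k(\nu)$ be the $\nu$-averages. Set $r_k(\nu)=\theta_k(\nu)/\mu_k(\nu)$, and define the *efficiency* of group $k$ as
$$\mathrm{eff}_k(\nu)=r_k(\nu)/r_k^*\in[0,1].$$

**Definition 1 (Equal-Deadline Policy).** Let $n(k,t)$ be the expected number of tasks given to group $k$ with deadline $t$. A causal policy has *equal deadlines* if $n(k,t)=n_k\nu(t)$ for some distribution $\nu$.

**Proposition 1 (Achievable Rates).** *An equal-deadline policy with largest deadline $t_{\max}$ has $\overline r_k^\pi(B)=\varphi_kr_k(\nu)$, where $\varphi_k\ge0$ and $1\le\sum_k\varphi_k\le1+t_{\max}/B$. Conversely, for every $\nu$ and every probability vector $\varphi$, a stationary equal-deadline policy attains the rates $\varphi_kr_k(\nu)$ as $B\to\infty$. Without the constraint, the best rates are $\varphi_kr_k^*$.*

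The proof is in Appendix A. Thus, at unchanged time shares $\varphi_k$, the constraint multiplies the rate of group $k$ by $\mathrm{eff}_k(\nu)$.

**Definition 2 (Price of Equal Deadlines).** The price of an instance is
$$\mathtt{PED}=\inf_\nu\max_k\frac1{\mathrm{eff}_k(\nu)}.$$
For $\alpha>0$ and positive weights $w_k$ summing to one, the $\alpha$-fair welfare of rates $\rho_k$ is $(\sum_kw_k\rho_k^{1-\alpha})^{1/(1-\alpha)}$, or $\prod_k\rho_k^{w_k}$ if $\alpha=1$. We write $\mathtt{PED}_\alpha$ for the ratio of the optimal limiting welfare without the constraint to that with it.

Let $\gamma=(1-\alpha)/\alpha$. Optimizing over time shares, as in [1, Proposition 5], gives the welfare $(\sum_kw_k^{1/\alpha}r_k(\nu)^\gamma)^{1/\gamma}$ for $\alpha\ne1$. Hence
$$\frac1{\mathtt{PED}_\alpha}=\sup_\nu\Big(\sum_k\varphi_k^*\,\mathrm{eff}_k(\nu)^\gamma\Big)^{1/\gamma},\tag{1}$$
where $\varphi^*_k\propto w_k^{1/\alpha}(r_k^*)^\gamma$ is a probability vector. For $\alpha=1$, (1) holds with the weighted geometric mean. In particular, $\mathtt{PED}_\alpha\le\mathtt{PED}$.

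**Definition 3 (Reward Growth).** For $\beta\ge0$, let $\mathcal I_\beta$ be the class of $K$-group instances in which $\mathbb E[\overline R_{k,1}\mid X_{k,1}=x]=g_k(x)$, where each $g_k(x)/x^\beta$ is positive and nonincreasing on $(0,\infty)$.

The class $\mathcal I_0$ includes fixed-price contracts and rewards independent of the completion time. The simulated instance of [1] lies in $\mathcal I_{0.6}$. Rewards proportional to processing time lie in $\mathcal I_1$.

## 3 Price of the Offline Equal-Deadline Policy

Consider the equation
$$\frac{x-1}{x-1-\ln x}=\max_{j\in[K]}\;j\,x^{K-j},\qquad x>1.\tag{2}$$
The left side decreases strictly from $\infty$ to $1$, and the right side is nondecreasing. At $x=e$, the left side is $(e-1)/(e-2)<e$ and the right side is at least $e$. So (2) has a unique root $x_K$, and $x_K<e$. Let $C_K$ be the common value of the two sides at $x_K$.

**Theorem 1 (Exact Price).** *For every $K\ge2$,*
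$$\sup_{\mathcal I_0}\mathtt{PED}=C_K.$$
*Every instance in $\mathcal I_0$ admits a distribution on at most $K$ deadlines that gives each group efficiency at least $1/C_K$. The supremum is approached with unit rewards.*

For example, $C_2$ is the root of $(x-1)^2=x\ln x$ in $(2,e)$. With unit rewards, $1/r_k(\nu)$ is the mean time to the first success under i.i.d. restarts drawn from $\nu$. So $C_K$ is also the optimal competitive ratio of one i.i.d. restart rule for $K$ known runtime distributions.

**Theorem 2 (Price under Growing Rewards).**

*(i) Let $0\le\beta<1$ and $c=(2-\beta)/(1-\beta)$. There is $K_0(\beta)$ such that, for all $K\ge K_0(\beta)$ and $\alpha\ge1$,*
$$\frac{cK}{1+\ln c}-2c\;\le\;\sup_{\mathcal I_\beta}\mathtt{PED}_\alpha\;\le\;\sup_{\mathcal I_\beta}\mathtt{PED}\;\le\;\frac{cK}{1+\ln c}+c.$$

*(ii) If $\beta\ge1$ and $\alpha\ge1$, then $\sup_{\mathcal I_\beta}\mathtt{PED}_\alpha=\infty$ for every $K\ge2$.*

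*(iii) If $\alpha<1$, then $\mathtt{PED}_\alpha\le K^{\alpha/(1-\alpha)}$ for arbitrary rewards. For $\alpha\le1/2$, this is tight already in $\mathcal I_0$.*

*The upper bounds hold for all weights, and the lower bounds hold with equal weights.*

The worst-case welfare loss is therefore infinite exactly when $\alpha\ge1$ and $\beta\ge1$.

We now construct the distribution behind Theorems 1 and 2(i). For a target factor $C>1$, define the *surplus* of group $k$ as
$$h_k(t)=\frac{C\theta_k(t)/r_k^*-\mu_k(t)}{t}\;\ge\;-1.\tag{3}$$
Then $\mathrm{eff}_k(\nu)\ge1/C$ if and only if $\sum_tt\,\nu(t)h_k(t)\ge0$.

**Definition 4 (Anchor).** Let $H>0$. A deadline $d$ is a *$(C,H)$-anchor* of group $k$ if, for some $q\in[0,1]$,
$$h_k(d)\ge q(C-1)+(1-q)H,\qquad h_k(t)\ge-q\quad\text{for all }t\ge d.$$

The more a group can lose on longer deadlines, the larger the surplus at its anchor must be. An anchor need not be the group's optimal deadline.

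**Proposition 2 (Mixing Anchors).** *Suppose that the groups have $(C,H)$-anchors, labelled so that $d_1\le\dots\le d_K$, and that*
$$\max_{j\in[K]}\;j(1+1/H)^{K-j}\le C.\tag{4}$$
*Set $u_0=0$, $a_k=\max\{1/C,\,u_{k-1}/H\}$ and $u_k=u_{k-1}+a_k$. Drawing $d_k$ with probability proportional to $a_k/d_k$ gives every group efficiency at least $1/C$.*

The proof is in Appendix A. The main technical step is to show that anchors exist.

**Proposition 3 (Existence of Anchors).**

*(i) Let $x\in(1,e]$, $H=1/(x-1)$ and $C=1/(1-H\ln x)$. In every instance in $\mathcal I_0$, each group has a $(C,H)$-anchor.*

*(ii) Let $0\le\beta<1$, $C\ge c^2$ and $C^\beta\le1-\beta+\beta C/c$. In every instance in $\mathcal I_\beta$, each group has a $(C,\,C/c-1)$-anchor.*

Proposition 3 is proved in Appendix B by comparison with an extremal completion time distribution. Appendix C deduces the upper bounds and uses the extremal distributions to prove the lower bounds.

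**Remark 1.** Without the constraint, deterministic deadlines are optimal [1, Proposition 3]. With it, randomization is necessary: a single common deadline has no bounded guarantee, even for two groups with unit rewards (Appendix C).

## 4 Online Learning with Equal Deadlines

**Feedback model:** As in [1], the deadline set $\mathbb T$ is now fixed and finite. The outcomes of all groups for task $n$ are revealed at stage $n+\tau$, for a constant $\tau\ge1$. We consider the class $\mathcal J$ of instances with rewards in $[0,1]$ and $\theta_k(t),\mu_k(t)\ge\sigma$ on $\mathbb T$, for a fixed $\sigma>0$.

The objective is proportional fairness. For a distribution $P$ on $[K]\times\mathbb T$ with marginals $P_G$ and $P_T$, let
$$\rho_k(P)=\frac{\sum_tP(k,t)\theta_k(t)}{\sum_{i,t}P(i,t)\mu_i(t)},\qquad U(P)=\sum_k\ln\rho_k(P).$$
Let $\mathtt{OPT}$ be the maximum of $U$ over product distributions. The *loss* is regret plus deadline disparity:
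$$\ell(P)=(\mathtt{OPT}-U(P))^++\|P-P_G\otimes P_T\|_1.$$
We evaluate it at the empirical distribution $\widehat P$ of the decisions made within the budget, or at the normalized expected counts $\overline P(k,t)\propto n(k,t)$.

**Definition 5 (Explore-Then-Commit Policy).** Let $n=\lceil B^{2/3}\rceil$, and assign the first $n+\tau$ tasks arbitrarily. Estimate $\theta_k(t)$ and $\mu_k(t)$ by the means of the first $n$ samples, raised to $\sigma$ if necessary. Let $\widetilde P$ maximize the estimated utility over product distributions. At the $i$-th subsequent task, choose the pair $(k,t)$ whose count in this phase is furthest below $i\widetilde P(k,t)$.

**Interpretation:** A mixture of product distributions need not be a product. A learner that switches between two good equal-deadline policies thus pays for its earlier decisions, even though information is free.

**Theorem 3 (Minimax Loss).**

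*(i) The policy of Definition 5 has $\mathbb E[\ell(\widehat P)]=O(B^{-1/3})$ uniformly over $\mathcal J$.*

*For $K=2$, $\mathbb T=\{3,15\}$ and $\sigma=1/4$, there is $c_0>0$ such that, for every large $B$ and every causal policy:*

*(ii) some instance in $\mathcal J$ has $\mathbb E[\ell(\widehat P)]\ge c_0B^{-1/3}$;*

*(iii) some instance in $\mathcal J$ has $\ell(\overline P)\ge c_0$.*

The proof is in Appendix D. The hard instances may depend on $B$. By comparison, [1, Theorem 1] bounds the unconstrained regret by $\tilde O(B^{-1/2})$.

## 5 Numerical Examples

Solving (2) gives the following rounded values. The weights $a_k$ depend only on $K$.

| $K$ | $C_K$ | $a_1,\dots,a_K$ |
|---|---|---|
| 2 | 2.537 | 0.394, 0.606 |
| 3 | 3.667 | 0.273, 0.273, 0.455 |
| 4 | 4.862 | 0.206, 0.206, 0.230, 0.359 |

Our worst-case instances have widely separated time scales, and the price can be much smaller otherwise. For the two Pareto groups simulated in [1], and $t\ge1$,
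$$\frac{\theta_1(t)}{\mu_1(t)}=\frac{2(1-t^{-0.6})}{6-5t^{-0.2}},\qquad\frac{\theta_2(t)}{\mu_2(t)}=\frac{(7/6)(1-t^{-1.2})}{3.5-2.5t^{-0.4}}.$$
The optimal deadlines are about $7.8$ and $4.0$. The common deadline $5$ already gives efficiencies of about $0.988$ and $0.996$.

## 6 Conclusion

We determined the exact price of equal deadlines for nonincreasing rewards, its leading constant for sublinear rewards, and the threshold at which it becomes infinite. We also found the minimax rate of learning under the constraint. We have not determined the exact finite-$K$ price for $0<\beta<1$, or the exact welfare price for $\alpha>1/2$ where it is finite. The optimization in Definition 5 is non-convex, and we make no claim about its computational cost.

## Broader Impact

These results quantify the efficiency cost of keeping deadlines independent of group membership. Equal deadlines do not imply equal completion probabilities, and randomized deadlines can burden individual workers. The constraint should be weighed together with outcome-based criteria.

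## A Proofs of Proposition 1 and Proposition 2

*Proof of Proposition 1.* The event that task $n$ is started with decision $(k,t)$ is independent of the outcomes of task $n$. Hence group $k$ has expected reward $\sum_tn(k,t)\theta_k(t)$ and uses expected time $B\varphi_k:=\sum_tn(k,t)\mu_k(t)$. The total time lies in $(B,B+t_{\max}]$. The ratio of reward to time equals $r_k(\nu)$ under equal deadlines, and is always at most $r_k^*$.

Conversely, draw decisions independently from $P(k,t)\propto\varphi_k\nu(t)/\mu_k(\nu)$. Then $n(k,t)\propto P(k,t)$, so the deadlines are equal and the time shares are proportional to $\varphi$. Replacing $\nu$ by the point mass at $t_k^*$ for group $k$ gives the unconstrained rates. ∎

*Proof of Proposition 2.* We have $u_k=\max\{u_{k-1}+1/C,\,(1+1/H)u_{k-1}\}$. The first term is the larger one at $k=1$. Once the second term is the larger one, it remains so. Thus $u_K=j(1+1/H)^{K-j}/C$ for some $j\in[K]$, and $u_K\le1$ by (4).

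Let $q$ be the parameter of the anchor of group $k$. Bounding $h_k(d_i)$ below by $-1$ for $i<k$ and by $-q$ for $i>k$ gives
$$\begin{aligned}\sum_ia_ih_k(d_i)&\ge-u_{k-1}+a_k\big(q(C-1)+(1-q)H\big)-q(u_K-u_k)\\&=q(Ca_k-u_K)+(1-q)(Ha_k-u_{k-1})\ge0.\qquad∎\end{aligned}$$

## B Proof of Proposition 3

Fix a group and drop its index. Let $S(t)=\mathbb P(X>t)$ and $\eta=1/C$. Since $\theta$ and $\mu$ are constant once $S$ vanishes, we may choose $t^*$ with $S>0$ on $[0,t^*)$. Changing the units of time and reward preserves the class $\mathcal I_\beta$ and the existence of anchors. So assume $\theta(t^*)=1$ and $\mu(t^*)=\eta$. Then
$$\theta\le C\mu,\qquad h(t)=(\theta(t)-\mu(t))/t.$$

Set $q=S(t^*)$, $p=1-q>0$ and $A=q(C-1)+pH$. For $t\ge t^*$,
$$t\,h(t)\ge1-\eta-q(t-t^*)\ge-qt.$$
Define
$$s=\sup\big(\{0\}\cup\{t\in(0,t^*]:h(t)<0\}\big),\qquad f=\mu(s)\le\min\{s,\eta\},$$
and let $J=[s,t^*]\setminus\{0\}$. Since $h$ is right-continuous and $h(t^*)>0$, we have $h\ge0$ on $J$. Hence any $d\in J$ with $h(d)\ge A$ is an anchor. Suppose there is no such $d$, that is,
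$$\theta(t)<At+\mu(t)\qquad\text{for all }t\in J.\tag{5}$$
For $t<s$, there is $t'\in(t,s]$ with $\theta(t')<\mu(t')\le f$. Therefore
$$\theta(t)\le\min\{C\mu(t),f\}\qquad\text{for all }t<s.\tag{6}$$
We derive a contradiction in each case.

### Part (i)

Let $\psi(y)=y/(1+y)$. We have
$$\eta=1-H\ln x=\int_0^1\psi(v/H)\,dv\le\frac1{H+1}.$$
So $H\le C-1$, and $x\le e$ gives $H\ge1-\eta$. Hence
$$1-\eta\le A\le C-1.\tag{7}$$
Since $g$ is nonincreasing, its mean over $\{X\le t\}$ is at least its mean $1/p$ over $\{X\le t^*\}$, for $t\le t^*$. This gives
$$S(t)\ge1-p\,\theta(t)\qquad\text{for }t\le t^*.\tag{8}$$

**Step 1: The comparison curve.** For $y\in[0,1]$, let
$$\Phi(y)=\int_0^y\frac{1-pv}{A+1-pv}\,dv.$$
The number $(q+pv)/A$ is a convex combination of $1/(C-1)$ and $v/H$, with weights $q(C-1)/A$ and $pH/A$. As $\psi$ is concave and $\psi(1/(C-1))=\eta$,
$$\Phi(1)=\int_0^1\psi\Big(\frac{q+pv}A\Big)dv\ge\eta.\tag{9}$$
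Thus $\bar z=\Phi^{-1}$ is defined on $[0,\eta]$. For $m<\eta$, it satisfies
$$\bar z'(m)=1+\frac A{1-p\bar z(m)},\qquad(1+A)m\le\bar z(m)<1.$$
Let $t(m)$ be the inverse of $\mu:[0,t^*]\to[0,\eta]$, and set $z(m)=m+At(m)$. Then $z$ is increasing and absolutely continuous, with $z'(m)=1+A/S(t(m))$ almost everywhere.

**Step 2: Before time $s$.** We claim that $z(f)\le\bar z(f)$. Let $\kappa(v)=1/(1-pv)$, which is convex and increasing on $[0,1)$. For $m\in[0,f)$, put
$$v_1(m)=\min\{Cm,f\},\qquad v_2(m)=(1+A)m.$$
By (7), either $v_2\le v_1\le f$ or $v_1=f\le v_2$. In both cases, convexity gives $\kappa(v_2)-\kappa(v_1)\ge\kappa'(f)(v_2-v_1)$. Again by (7),
$$\int_0^f(v_2-v_1)\,dm=\frac{f^2}2(A+\eta-1)\ge0.$$
Using (6) and (8), we conclude that
$$z(f)\le f+A\int_0^f\kappa(v_1)\,dm\le f+A\int_0^f\kappa(v_2)\,dm\le f+A\int_0^f\kappa(\bar z)\,dm=\bar z(f).$$

**Step 3: After time $s$.** Applying (5) at $t^*$ gives $z(\eta)>1$, while $z(f)\le\bar z(f)\le1$. So $z(m_1)=1$ for some $m_1\in[f,\eta)$. On $(f,m_1)$, inequalities (5) and (8) give $S(t(m))\ge1-pz(m)$. Hence, almost everywhere on this interval,
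$$(\Phi\circ z)'=\frac{1-pz}{A+1-pz}\cdot\frac{A+S}S\le1.$$
Step 2 gives $\Phi(z(f))\le f$, so
$$\Phi(1)\le\Phi(z(f))+m_1-f\le m_1<\eta.$$
This contradicts (9).

### Part (ii)

Let $\Lambda=A+1=C(q+p/c)$. Then $c\le C/c\le\Lambda\le C$ and $\Lambda f\le1$. For $y\in(0,1]$, define $\chi(y)=\min\{t:\theta(t)\ge y\}\in(0,t^*]$.

Since $\theta(t)\le Ct$, we always have $\chi(y)\ge y/C$. If $y>f$, then (6) gives $\chi(y)\in J$. In that case $\chi(y)\ge f$, and $\chi(y)>y/\Lambda$ by (5). The assumptions on $C$ now yield
$$\int_0^{\Lambda f}\chi^{-\beta}dy\le\Big(\frac{C^\beta}{1-\beta}+\Lambda-1\Big)f^{1-\beta}\le\frac{\Lambda f^{1-\beta}}{1-\beta}=\int_0^{\Lambda f}(y/\Lambda)^{-\beta}dy,$$
$$\int_0^{\Lambda f}\chi^{1-\beta}dy\ge(\Lambda-1)f^{2-\beta}\ge\frac{\Lambda f^{2-\beta}}{2-\beta}=\int_0^{\Lambda f}(y/\Lambda)^{1-\beta}dy.$$
Both comparisons extend to $(0,1]$, since $\chi(y)>y/\Lambda$ for $y>\Lambda f$. The extended second comparison is strict. Indeed, if $f>0$ we discarded the positive integral over $(0,f]$, and if $f=0$ the pointwise bound is strict.

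The image of Lebesgue measure on $(0,1]$ under $\chi$ is $g(t)\,\mathbb P(X\in dt)$ on $(0,t^*]$. Both $\chi$ and $\chi^\beta/g(\chi)$ are nondecreasing. Chebyshev's association inequality for the measure $\chi^{-\beta}dy$ therefore gives
$$\mathbb E[X\mid X\le t^*]=\frac{\int_0^1\chi/g(\chi)\,dy}{\int_0^11/g(\chi)\,dy}\ge\frac{\int_0^1\chi^{1-\beta}dy}{\int_0^1\chi^{-\beta}dy}>\frac1{\Lambda c}.$$
Also $t^*>1/\Lambda$ by (5). Hence
$$\eta=p\,\mathbb E[X\mid X\le t^*]+qt^*>\frac{p/c+q}\Lambda=\eta,$$
a contradiction. ∎

## C Proofs of Theorem 1 and Theorem 2

**Step 1: Upper bounds.** For Theorem 1, apply Proposition 3(i) with $x=x_K$. Then $C=C_K$ and $1+1/H=x_K$, so (4) holds by (2), and Proposition 2 applies.

For Theorem 2(i), let $b=1+\ln c$, $C=c+cK/b$ and $H=C/c-1$. Proposition 3(ii) applies for all large $K$. The number $\zeta=\ln(1+1/H)=\ln\frac C{C-c}$ satisfies $c/C\le\zeta\le c/(C-c)=b/K$. Hence, for every $j$,
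$$je^{\zeta(K-j)}\le\frac{e^{\zeta K}}{e\zeta}\le\frac{e^bC}{ec}=C.$$
This is (4), so Proposition 2 applies again.

For Theorem 2(iii), use the single deadline $t_k^*$ of a group with $\varphi_k^*\ge1/K$. Since $\gamma>0$, (1) gives $\mathtt{PED}_\alpha\le K^{1/\gamma}$.

**Step 2: Separated time scales.** Fix a small $\epsilon>0$. Let $L_k=\epsilon^{-2k}$, and consider the consecutive disjoint windows $I_k=[\epsilon L_k,L_k/\epsilon)$. In all the instances below, $X_k=L_kY_k$ with $Y_k\ge\epsilon$. For a deadline distribution $\nu$, let $\omega(t)\propto t\nu(t)$ be its size-biased version. From now on, write $a_k=\omega(I_k)$ and $u_k=a_1+\dots+a_k$. We have
$$\mathrm{eff}_k(\nu)=\frac{\int\theta_k(t)/(r_k^*t)\,d\omega}{\int\mu_k(t)/t\,d\omega}.$$

Call group $k$ *unreliable* if it has unit rewards, and $Y_k=1$ with probability $\epsilon$ and $Y_k=\infty$ otherwise. For such a group, $\mu_k(t)/t\ge1-\epsilon$ and $\theta_k(t)/(r_k^*t)=(L_k/t)\mathbb I\{t\ge L_k\}$. The latter is zero below $I_k$, at most $1$ in $I_k$, and at most $\epsilon$ above $I_k$. Therefore
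$$\mathrm{eff}_k(\nu)\le\frac{a_k+\epsilon}{1-\epsilon}.\tag{10}$$
A single deadline lies in at most one window, so two unreliable groups prove Remark 1.

For the welfare bounds, we take equal weights and rescale each group's reward so that $r_k^*=1$. This preserves all efficiencies and makes $\varphi^*$ uniform.

If all groups are unreliable and $\alpha\le1/2$, then $\gamma\ge1$, and (10) gives $\sum_k\mathrm{eff}_k(\nu)^\gamma\le(1+K\epsilon)/(1-\epsilon)$. Letting $\epsilon\to0$ in (1) completes Theorem 2(iii).

**Step 3: Lower bound in Theorem 1.** Let $x=x_K$, $H=1/(x-1)$ and $C=C_K$. Let $j$ attain the maximum in (2). Define $Z\in(0,\ln x]$ by
$$\mathbb P(Z>t)=(H+1)e^{-t}-H,\qquad0\le t\le\ln x.$$
Integration gives $\mathbb E[Z]=1/C$ and
$$\mathbb P(Z\le t)-\mathbb E[\min\{Z,t\}]=H\min\{t,\ln x\}.\tag{11}$$
Groups $1,\dots,j$ are unreliable. The others have unit rewards, with $Y_k$ distributed as $\max\{Z,\epsilon\}$.

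Let $h_k$ be the surplus (3) for the target $C'=1/(1/C+\epsilon)<C$. For $k>j$, we have $r_k^*\ge1/\mathbb E[X_k]\ge C'/L_k$. Using (11), $\ln x<1$ and Step 2, we get the following upper bounds on $h_k$, up to an additive $O(\epsilon)$ that is uniform in $t$.

| | below $I_k$ | in $I_k$ | above $I_k$ |
|---|---|---|---|
| $k\le j$ | $-1$ | $C-1$ | $-1$ |
| $k>j$ | $-1$ | $H$ | $0$ |

Set $y_k=1$ for $k\le j$ and $y_k=jx^{K-k}/H$ for $k>j$. Then $j+\sum_{i>k}y_i=jx^{K-k}$ for all $k\ge j$. The $y$-weighted sum of the bounds in the table is:

- $C-jx^{K-j}=0$ on $I_k$, for $k\le j$;
- $Hy_k-jx^{K-k}=0$ on $I_k$, for $k>j$;
- negative outside all windows.

So $\sum_ky_kh_k(t)\le O(\epsilon)$ for all $t>0$.

Suppose that some $\nu$ gives every group efficiency at least $\lambda/C'$, where $\lambda>1$. Then $\int h_k\,d\omega\ge(\lambda-1)\int\mu_k(t)/t\,d\omega$ for each $k$. Sum these with weights $y_k$, and keep only group 1 on the right. This gives $(\lambda-1)(1-\epsilon)\le O(\epsilon)$. Hence $\mathtt{PED}\ge C'/(1+O(\epsilon))$, which tends to $C_K$ as $\epsilon\to0$.

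**Step 4: Lower bound in Theorem 2(i).** Let $j=\lfloor K/b\rfloor$. We may assume $j\ge2$, since otherwise the bound is negative. Groups $1,\dots,j$ are unreliable. For $k>j$, let $Y_k$ have density $\kappa_\epsilon y^{-\beta}$ on $[\epsilon,1]$, and let the reward be $Y_k^\beta$.

In time units of $L_k$, such a group has
$$\theta_k(t)=\kappa_\epsilon(\min\{t,1\}-\epsilon)^+,\qquad r_k^*\ge\frac{\kappa_\epsilon(1-\epsilon)}{\mathbb E[Y_k]}.$$
Since $\mu_k(t)=t$ below $I_k$,
$$\mathrm{eff}_k(\nu)\le\frac{\mathbb E[Y_k]}{1-\epsilon}\cdot\frac{a_k+\epsilon}{u_{k-1}}.\tag{12}$$
Moreover, $\mathbb E[Y_k]\to1/c$ as $\epsilon\to0$.

Take any sequence $\epsilon\to0$ with arbitrary distributions $\nu_\epsilon$, and pass to a subsequence along which each $a_k$ converges. If $u_j\to0$, then $\prod_k\mathrm{eff}_k\to0$ by (10). Otherwise, use the limiting values and put $v_k=u_k/u_{k-1}\ge1$ for $k>j$. Then $u_j\le\prod_{k>j}v_k^{-1}$. By (10), (12) and the AM–GM inequality,
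$$\limsup\prod_k\mathrm{eff}_k\le\Big(\frac{u_j}j\Big)^j\prod_{k>j}\frac{v_k-1}c\le j^{-j}\prod_{k>j}\frac{v_k-1}{c\,v_k^j}.$$
For $v\ge1$, we have
$$\frac{v-1}{v^j}\le\frac{(1-1/j)^j}{j-1}\le\frac1{e(j-1)}.$$
So the geometric mean of the efficiencies is asymptotically at most
$$\frac{(ec)^{-(1-j/K)}}{j-1}\le\frac1{c(j-1)},$$
where we used $ec=e^b$ and $j/K\le1/b$. For $\alpha\ge1$, the mean in (1) is at most the geometric mean. Therefore $\sup\mathtt{PED}_\alpha\ge c(j-1)\ge cK/b-2c$.

**Step 5: Theorem 2(ii).** Let group 1 be unreliable, and construct the other groups as in Step 4 with exponent $1$. This instance lies in $\mathcal I_\beta$ for every $\beta\ge1$. Inequality (12) still holds, now with $\mathbb E[Y_2]=(1-\epsilon)/\ln(1/\epsilon)$. Together with (10) and $\mathrm{eff}_2\le1$, it gives, for every $\nu$,
$$\mathrm{eff}_1(\nu)\,\mathrm{eff}_2(\nu)\le\frac1{1-\epsilon}\Big(\frac{1+\epsilon}{\ln(1/\epsilon)}+\epsilon\Big).$$
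The geometric mean of the efficiencies thus tends to zero uniformly in $\nu$, and $\mathtt{PED}_\alpha\to\infty$ by (1). ∎

## D Proof of Theorem 3

**Step 1: Upper bound.** Constants here depend only on $K,\mathbb T,\sigma,\tau$. Let $t_{\max}=\max\mathbb T$. For a fixed $\nu$, the utility is maximized by equal time shares, that is, by $P_G(k)\propto1/\mu_k(\nu)$. So both the true and the estimated maximizers have $P_G(k)\ge p_0:=\sigma/(Kt_{\max})$ for all $k$.

On the set $\{\min_kP_G(k)\ge p_0/2\}$, the function $U$ is jointly Lipschitz in $P$ and in the parameters $\theta_k(t)\in[\sigma,1]$ and $\mu_k(t)\in[\sigma,t_{\max}]$. The expected estimation error is $O(n^{-1/2})$. Hence $\mathbb E[\mathtt{OPT}-U(\widetilde P)]=O(n^{-1/2})$.

After $i$ steps of the second phase, call $i\widetilde P(k,t)$ minus the count of $(k,t)$ its deficit. Only a pair that is strictly behind its target is ever chosen, so all deficits exceed $-1$. They sum to zero, so each is below $K|\mathbb T|$. At least $B/t_{\max}$ tasks are started, and therefore $\|\widehat P-\widetilde P\|_1=O(n/B)$ on every sample path. The disparity is Lipschitz and vanishes at $\widetilde P$. For large $B$, we obtain
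$$\mathbb E[\ell(\widehat P)]=O(n^{-1/2}+n/B)=O(B^{-1/3}).$$

**Step 2: Instances with two separated optima.** All rewards equal one. Let $X_1$ be $3$ or $5$ with equal probability. Let $X_2=3$ with probability $1/2+\delta$ and $X_2=15$ otherwise, where $|\delta|\le1/4$. These instances belong to $\mathcal J$.

Let $\Gamma_\delta(v)=36\,r_1(\nu)r_2(\nu)$, where $v=\nu(15)$. Direct calculation gives
$$\Gamma_\delta(0)=1+2\delta,\qquad\Gamma_\delta(1)=\frac1{1-4\delta/3},\qquad\Gamma_0(v)=1-\frac{v(1-v)}{(3+v)(1+2v)}.$$
The function $\Gamma_\delta(v)$ is rational with a positive denominator. So we can write
$$(1-v)\Gamma_\delta(0)+v\Gamma_\delta(1)-\Gamma_\delta(v)=v(1-v)\,\xi(\delta,v),$$
where $\xi$ is continuous and $\xi(0,v)\ge1/12$. Also, $\Gamma_\delta(0)-\Gamma_\delta(1)=2\delta/3+O(\delta^2)$.

Let $\Gamma_\delta^*=\max_v\Gamma_\delta(v)$. Put $\Delta_\delta(v)=v$ for $\delta\ge0$, and $\Delta_\delta(v)=1-v$ otherwise. Then there is $\delta_0>0$ such that, for all $|\delta|\le\delta_0$,
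$$\Gamma_\delta^*-\Gamma_\delta(v)\ge\frac{v(1-v)}{13}+\frac{|\delta|\Delta_\delta(v)}2.$$

Now take any $P$, and let $v=P_T(15)$ and $V(P)=144\rho_1(P)\rho_2(P)$. The two time shares have product at most $1/4$, so $V(P_G\otimes P_T)\le\Gamma_\delta(v)$, with equality for equal shares. In particular, $\Gamma_\delta^*=144e^{\mathtt{OPT}}$, which gives
$$\Gamma_\delta^*-V(P)\le\Gamma_\delta^*\,(\mathtt{OPT}-U(P))^+.$$
Since $V$ is Lipschitz in $P$, uniformly in $\delta$, we get $\Gamma^*_\delta-\Gamma_\delta(v)=O(\ell(P))$. Thus, for an absolute constant $c_1>0$,
$$\ell(P)\ge c_1\big(v(1-v)+|\delta|\Delta_\delta(v)\big).\tag{13}$$

**Step 3: Part (ii).** We use Le Cam's two-point method. Let $n=\lfloor B^{2/3}\rfloor$ and $\delta=B^{-1/3}/10$. For large $B$, the number of tasks always lies between $n$ and $B/2$. Let $E$ be the event that at least half of the first $n$ deadlines equal $15$.

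On $E$, we have $v=\widehat P_T(15)\ge n/B$. Consider $v\le1/2$ and $v>1/2$ separately in (13). In both cases, the loss in instance $+\delta$ is at least $\frac{c_1}2\min\{n/B,\delta\}$. The same bound holds on $E^c$ in instance $-\delta$.

One round of feedback has Kullback–Leibler divergence $2\delta\ln\frac{1+2\delta}{1-2\delta}\le16\delta^2$ between the two instances. By Pinsker's inequality,
$$\mathbb P_{+\delta}(E)+\mathbb P_{-\delta}(E^c)\ge1-\sqrt{8n\delta^2}>1/2.$$
So one of the two instances has expected loss $\Omega(B^{-1/3})$.

**Step 4: Part (iii).** Fix $B$ and the policy. The number of tasks is bounded, and each task has finitely many outcomes. So the expected counts are polynomials in $\delta$, and $v(\delta)=\overline P_T(15)$ is continuous.

If $v(\delta_0)\ge1/2$ or $v(-\delta_0)\le1/2$, then (13) gives a loss of at least $c_1\delta_0/2$ at that endpoint. Otherwise, $v(\delta)=1/2$ for some $\delta\in(-\delta_0,\delta_0)$, and the loss there is at least $c_1/4$. ∎
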